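# Unary-Dependent Bounds for Truncated Quadratic and Truncated Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study approximate MAP estimation in discrete random fields whose pairwise potentials are truncated at a value $M$. For the truncated quadratic model, the st-MINCUT based algorithm of Kumar and Torr finds a labelling of energy $O(\sqrt M)\,Q^*$, where $Q^*$ is the optimum. We give a move making algorithm of the same kind whose energy at convergence is at most

$$O\big(M^{1/4}+\min\{1/\eta,\sqrt M\}\big)\,Q^*+\eta R$$

for all $\eta\in[0,1)$ simultaneously. Here $R$ is the sum of the ranges of the unary potentials. The graph and the non-negative unary potentials are arbitrary. The resulting multiplicative bound is always $O(\sqrt M)$, and it is $O(M^{1/4})$ when $R\le\sqrt M\,Q^*$.

Assuming the Unique Games Conjecture and P ≠ NP, the trade-off is optimal up to a constant for $\eta\le M^{-1/4}$, and up to $O(\sqrt{\log M})$ for $\eta\le1/2$. For the truncated linear model with unimodal unary potentials, a randomized LP rounding scheme lowers the bound $2+\sqrt2$ to $1+\sqrt3$.

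## 1 Introduction

Stereo matching and image restoration are often posed as the search for the most probable labelling of a random field. We are given $n$ variables, a neighbourhood relation $\mathcal E$, and the labels $\{0,\dots,h-1\}$. A labelling $f$ has Gibbs energy $Q(f)=U(f)+P(f)$, where

$$U(f)=\sum_a\theta_a(f(a)),\qquad P(f)=\sum_{(a,b)\in\mathcal E}w_{ab}\,\bar d\big(f(a)-f(b)\big).$$

We assume $\theta_a\ge0$, $w_{ab}\ge0$ and $M\ge1$. The *truncated quadratic* model has $\bar d(x)=\min\{x^2,M\}$, and the *truncated linear* model has $\bar d(x)=\min\{|x|,M\}$. Write $Q^*=\min_fQ(f)$, and define the *unary range*

$$R=\sum_a\Big(\max_i\theta_a(i)-\min_i\theta_a(i)\Big).$$

The standard LP relaxation chooses a distribution $x_a$ over the labels for each variable, and a coupling $x_{ab}$ of $x_a$ and $x_b$ for each edge. It minimizes the sum of the expected potentials, and its value is at most $Q^*$.

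### 1.1 Related Work

Without truncation, a single st-MINCUT gives an optimal labelling [9]. Boykov, Veksler and Zabih [2] introduced expansion moves, and Gupta and Tardos [7] used moves over intervals of labels to obtain a bound of 4 for the truncated linear model. Chekuri *et al.* [4] rounded the LP relaxation, building on Kleinberg and Tardos [11]. They obtained $2+\sqrt2$ for the truncated linear model and $O(\sqrt M)$ for the truncated quadratic model.

The closest work to ours is that of Kumar and Torr [12], extended with Veksler in [13]. It attains both of these bounds by st-MINCUT moves. To our knowledge they remain the best published guarantees on general graphs. Hartley and Ajanthan [8] study larger range moves based on convex proxies for the pairwise potential. Manokaran *et al.* [14] and Ene, Vondrák and Wu [5] show how LP integrality gaps lead to hardness under the Unique Games Conjecture (UGC) [10].

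### 1.2 Our Results

The analyses in [4, 7, 12] only move a variable to a label used by the reference solution, whether integral or fractional. We also allow other labels, and account for their unary cost.

- **Truncated quadratic model (section 2).** We prove the trade-off stated in the abstract, using st-MINCUT moves only. It gives the multiplicative bound $O(M^{1/4}+\min\{\sqrt{R/Q^*},\sqrt M\})$. For comparison, [12] gives $O(\sqrt M)$ and a constant labelling gives $1+R/Q^*$. At $R=\sqrt M\,Q^*$ both are of order $\sqrt M$, while our bound is of order $M^{1/4}$. On every instance we also obtain $O(M^{1/4})$ if the unary terms of an $M^{-1/4}$ fraction of the variables are discarded as outliers.
- **Lower bounds (section 3).** Under the UGC and P ≠ NP, neither the exponent $1/4$ nor the term $\min\{1/\eta,\sqrt M\}$ can be improved. For $M^{-1/2}\ll\eta\ll M^{-1/4}$, our leading constant is optimal as well.
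- **Truncated linear model (section 4).** For unimodal unary potentials, which include convex and truncated convex ones, we obtain $1+\sqrt3$ in expectation.

For unrestricted unary potentials and no additive term, we do not improve the worst-case bounds $O(\sqrt M)$ and $2+\sqrt2$.

## 2 Description of the Algorithm

Sections 2 and 3 concern the truncated quadratic model. Put

$$K=\lceil\sqrt M\rceil,\qquad\Delta=2K-1,\qquad L=\lceil M^{3/4}\rceil.$$

Let $\hat d(x)=x^2$ for $|x|\le K$, and $\hat d(x)=K^2+\Delta(|x|-K)$ otherwise. On the integers, $\hat d$ is convex and $\Delta$-Lipschitz, and $\bar d(x)\le\hat d(x)\le x^2$.

A move from the current labelling $f$ is specified by an integer offset $c$ and a state $z(a)\in\{\bot,0,\dots,L\}$ for each variable. State $\bot$ keeps the label $f(a)$. State $k$ selects the label nearest to $c+k$.

The *surrogate energy* $\hat Q_c(z)$ is the unary energy of the resulting labelling plus $\sum_{(a,b)}w_{ab}V_{ab}(z(a),z(b))$, where

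$$V_{ab}(k,k')=\hat d(k-k'),\qquad V_{ab}(k,\bot)=V_{ab}(\bot,k)=M+\Delta k,\qquad V_{ab}(\bot,\bot)=\bar d\big(f(a)-f(b)\big).$$

It is at least the energy of the resulting labelling, and it equals $Q(f)$ when all states are $\bot$.

| Step | Action |
|---|---|
| Initialization | Choose a labelling $f$ and a tolerance $\xi\in[0,1)$. |
| Iteration | For $c=-2L,\dots,h-1$, minimize $\hat Q_c$ by an st-MINCUT. Accept the move if the minimum is less than $\big(1-\frac{\xi}{h+2L}\big)Q(f)$. |
| Termination | Return $f$ after a full pass in which no move is accepted. |

Table 1: *The algorithm. It does not take $\eta$ as an input.*

### 2.1 Graph Construction

We use the layered construction of [9]. Identify $\bot$ with $-1$. For each variable $a$ and each $0\le k\le L$, create a vertex $a_k$. It lies on the source side of the cut when $y_{a,k}=[z(a)\ge k]$ equals 1. Arcs $(a_{k+1},a_k)$ of infinite capacity make the finite cuts correspond to the state vectors.

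For an edge $(a,b)$, write $V=V_{ab}$ and

$$\kappa_{kk'}=V(k,k'-1)+V(k-1,k')-V(k,k')-V(k-1,k'-1).$$

Telescoping gives

$$V(z(a),z(b))=V(z(a),\bot)+V(\bot,z(b))-V(\bot,\bot)-\sum_{k,k'=0}^L\kappa_{kk'}\,y_{a,k}\,y_{b,k'}.$$

All the coefficients $\kappa_{kk'}$ are non-negative:

- $\kappa_{00}=2M-V(\bot,\bot)$.
- For $k\ge1$, $\kappa_{0k}=\kappa_{k0}=\Delta-\hat d(k)+\hat d(k-1)$.
- For $k,k'\ge1$, $\kappa_{kk'}$ is a second difference of $\hat d$.

Since $-yy'=y(1-y')-y$, each product is represented by an arc $(a_k,b_{k'})$ of capacity $w_{ab}\kappa_{kk'}$ and a linear term. All remaining terms are linear in $y$, so up to a constant they are represented by arcs at the terminals. One st-MINCUT therefore minimizes $\hat Q_c$.

### 2.2 Properties of the Algorithm

For rational data and fixed $\xi>0$, the algorithm runs in polynomial time. After scaling the energies to integers, it accepts $O((h+L)\xi^{-1}\log(2+Q_0))$ moves, where $Q_0$ is the initial energy. We may assume $M\le h^2$, since otherwise the truncation is inactive and [9] solves the problem exactly.

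**Theorem 1.** *For the truncated quadratic model, let $f$ be the output of the algorithm. For every labelling $g$ and every $\eta\in[0,1)$,*

$$(1-\xi)\,Q(f)\le U(g)+\eta R+\alpha(\eta)P(g),$$

*where, with $1/0=\infty$,*

$$\alpha(\eta)=2M^{1/4}+5+\min\Big\{\frac{1+3M^{-1/4}}{\eta},\ 2\sqrt M\Big\}.$$

As in [2, 7, 12], we sum the termination condition over moves built from $g$. The usual move copies $g$ on one interval of labels. An edge crossing the top of that interval pays about $\Delta L$, and this contributes a factor $\Delta\approx2\sqrt M$ for any $L$. We instead let the variables just above the interval descend along a steep ramp, so that the move ends where the surrogate is cheap.

*Proof.* Fix an integer $v\ge1$. Put $r=\lfloor L/v\rfloor$ and $W=L+1+r$, so that $r/W\le1/(v+1)$. Define

$$\Psi(x)=\begin{cases}x&0\le x\le L,\\ L-v(x-L)&L<x\le L+r,\\ \bot&\text{otherwise.}\end{cases}$$

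On $\{0,\dots,W-1\}$ the function $\Psi$ is $v$-Lipschitz and satisfies $\Psi(x)\le x$ and $\Psi(W-1)<v$. Its average there is at most $L/2$. Indeed, the first piece has average $L/2$, and the ramp, if present, has average $L-v(r+1)/2<L/2$.

For each offset $c$, let $z_c(a)=\Psi(g(a)-c)$. Call $a$ *active* if $z_c(a)\ne\bot$. Each variable is active for exactly $W$ offsets, and all of them lie in $[-2L,h-1]$. The termination condition gives

$$\sum_{c=-2L}^{h-1}\big(\hat Q_c(z_c)-Q(f)\big)\ge-\xi Q(f).\tag{1}$$

*Unary terms.* For $L+1$ of its active offsets, $a$ receives the label $g(a)$. For each of the other $r$, its unary cost exceeds $\theta_a(g(a))$ by at most the range of $\theta_a$. The unary terms thus contribute at most $WU(g)+rR-WU(f)$ to (1).

*Pairwise terms.* Fix an edge and let $\delta=|g(a)-g(b)|$. At least $W$ offsets make one or both endpoints active, and the other offsets contribute nothing. The edge therefore contributes at most

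$$w_{ab}\big(\Sigma(\delta)-W\bar d(f(a)-f(b))\big).$$

Here $\Sigma(\delta)$ is the sum of $V(\Psi(x),\Psi(x+\delta))$ over those $x$ for which the two states are not both $\bot$. Clearly $\Sigma(0)=0$.

Suppose $\delta\ge K$, so that $\bar d(\delta)=M$. Since $\hat d(k-k')\le\Delta k+\Delta k'$, we may charge $M+\Delta k$ to each active endpoint in state $k$. This gives $\Sigma(\delta)\le W(2M+\Delta L)$. Using $\Delta\le2\sqrt M+1$ and $L\le M^{3/4}+1$,

$$\frac{\Sigma(\delta)}{W\bar d(\delta)}\le2+\frac{\Delta L}{M}\le2M^{1/4}+6.\tag{2}$$

Suppose $1\le\delta<K$, so that $\bar d(\delta)=\delta^2$. The terms of $\Sigma(\delta)$ are of four kinds.

- Both endpoints are active and $x+\delta\le L$. There are at most $L$ such terms, each at most $\delta^2$.
- Both are active and $x+\delta>L$. There are at most $r$, each at most $v^2\delta^2$.
- Only $x+\delta$ is active. There are at most $\delta$, each at most $M+\Delta\delta$.
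- Only $x$ is active. There are at most $\delta$, each at most $M+\Delta\min\{v\delta,L\}$.

Hence

$$\frac{\Sigma(\delta)}{W\bar d(\delta)}\le\frac{L+rv^2}{W}+\frac{2M}{W}+\frac{\Delta(1+\min\{v,L\})}{W}.\tag{3}$$

*Choice of $v$.* For $\eta>0$, take $v=\lceil1/\eta\rceil-1$. Then $r/W\le\eta$ and $1\le v<1/\eta$. The first term of (3) is at most $1+(v^2-1)r/W\le v$. The second is at most $2M^{1/4}$. Since $\Delta\le3\sqrt M$, the third is at most $3M^{-1/4}(1+v)$. So both (2) and (3) are at most $2M^{1/4}+5+(1+3M^{-1/4})/\eta$.

For any $\eta\ge0$ we may instead take $v=L+1$. Then $r=0$, and (3) is at most $1+2M^{1/4}+\Delta$. In this case both (2) and (3) are at most $2M^{1/4}+5+2\sqrt M$.

With the better of these choices, (1) yields

$$-\xi Q(f)\le W\big(U(g)+\eta R+\alpha(\eta)P(g)-Q(f)\big).$$

Dividing by $W\ge1$ proves the theorem. ∎

**Corollary 2.** *For the truncated quadratic model, the following can be found in polynomial time.*

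*(a) A labelling of energy $O\big(M^{1/4}Q^*+\min\{\sqrt{RQ^*},\sqrt M\,Q^*\}\big)$.*

*(b) For any rational $\varepsilon\in(0,1)$, a labelling whose energy is $O(M^{1/4}+1/\varepsilon)\,Q^*$ after at most $\varepsilon n$ unary terms are omitted. All pairwise terms are counted.*

*Proof.* Use $\xi=1/2$ and an optimal $g$. Taking $\eta=0$ gives energy $O(\sqrt M)Q^*$, which also settles the case $Q^*=0$. For the rest of (a), take $\eta=\min\{1/2,\sqrt{Q^*/R}\}$.

For (b), let $\eta=\varepsilon/4$ and $A=\lceil\alpha(\eta)\rceil$, and suppose we know $q\in[Q^*,2Q^*]$. Cap every unary potential at $T=4Aq/(\varepsilon n)$ and run the algorithm. The capped energy of its output is at most $2(Aq+\eta nT)=4Aq=\varepsilon nT$. So at most $\varepsilon n$ variables reach the cap, and omitting their unary terms leaves energy at most $8AQ^*$.

It suffices to try the polynomially many relevant powers of two for $q$. We keep the output of least energy after its $\lfloor\varepsilon n\rfloor$ largest unary terms are omitted. ∎

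## 3 Lower Bounds

**Theorem 3.** *Assume the UGC. Fix an integer $M\ge3$, $\eta\in[0,1)$ and $\alpha\ge1$. In the truncated quadratic model, finding a labelling with $Q(f)\le\alpha Q^*+\eta R$ is NP-hard in each of the following cases:*

*(i) $\eta\ge3/\sqrt M$ and $\alpha<\dfrac1\eta-2-\dfrac4{\eta^3M}$;*

*(ii) $\alpha<c_0(1-\eta)M^{1/4}/\sqrt{\ln M}$, where $c_0>0$ is an absolute constant.*

A guarantee for one value of $\eta$ implies the same guarantee for larger values. Thus (i) gives the lower bound $\Omega(\min\{1/\eta,\sqrt M\})$, which matches Theorem 1 for $\eta\le M^{-1/4}$. For $M^{-1/2}\ll\eta\ll M^{-1/4}$, both bounds are $(1+o(1))/\eta$. For $M^{-1/4}\le\eta\le1/2$, case (ii) leaves a factor $O(\sqrt{\log M})$.

### 3.1 From LP Gaps to Hardness

The following reduction is that of [5, 14]. We include the argument because $\bar d$ is not a metric and because we must keep track of $R$.

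**Lemma 4.** *Fix a rational instance with optimum $Q^*>0$ and range $R$. Fix a rational feasible LP solution of value $\Lambda$ in which no $x_a$ is a point mass, and fix $\varepsilon>0$. Under the UGC, it is NP-hard to distinguish optimum at most $\Lambda+\varepsilon$ from optimum at least $Q^*-\varepsilon$, among instances with the same $M$ and $R$.*

*Proof.* A unique game is a distribution on the edges $(p,u)$ of a bipartite graph, with permutations $\pi_{pu}$ of $[m]$. An assignment $\lambda$ satisfies $(p,u)$ if $\pi_{pu}(\lambda(u))=\lambda(p)$. The UGC says that for each $\zeta>0$ there is an $m$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.

Let $\Omega_a$ be the support of $x_a$. Create a variable for each $(u,a,\mathbf x)$ with $\mathbf x\in\Omega_a^m$, and denote its label by $F_{u,a}(\mathbf x)$. The first part of the energy is

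$$\mathbb E_u\Big[\sum_a\mathbb E_{\mathbf x\sim x_a^m}\theta_a(F_{u,a}(\mathbf x))+\sum_{(a,b)}w_{ab}\,\mathbb E_{(\mathbf x,\mathbf y)\sim x_{ab}^m}\bar d\big(F_{u,a}(\mathbf x)-F_{u,b}(\mathbf y)\big)\Big].$$

The second part is

$$\tau^{-3/4}\sum_a\mathbb E\,\bar d\big(F_{u,a}(\mathbf x\circ\pi_{pu})-F_{u',a}(\mathbf y\circ\pi_{pu'})\big).$$

In the second part, $u$ and $u'$ are independent neighbours of a random $p$, and $\mathbf x\sim x_a^m$. The vector $\mathbf y$ is obtained by resampling each coordinate of $\mathbf x$ with probability $\tau$, a small fourth power of a rational. The new instance has unary range $R$.

*Completeness.* If $\lambda$ has value at least $1-\zeta$, put $F_{u,a}(\mathbf x)=\mathbf x_{\lambda(u)}$. The energy is at most $\Lambda+nM\tau^{-3/4}(\tau+2\zeta)$. This is at most $\Lambda+\varepsilon$ if $\tau$ and then $\zeta$ are small enough.

*Soundness.* We use Majority Is Stablest [15, Theorem 4.4]. For each of our spaces, each $\tau$ and each $\varepsilon'>0$, there are $k$ and $\kappa>0$, independent of $m$, with the following property. If $\phi:\Omega_a^m\to[0,1]$ has mean $\mu$ and all its degree-$k$ influences are at most $\kappa$, then

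$$\mathbb E[\phi(\mathbf x)\phi(\mathbf y)]\le\Pr[Z_1\le t,\ Z_2\le t]+\varepsilon'.$$

Here $Z_1,Z_2$ are standard Gaussians with correlation $1-\tau$, and $\Pr[Z_1\le t]=\mu$.

Fix $0<\beta<1/h$ with $(1-2\beta)^2Q^*\ge Q^*-\varepsilon$. Write $Z_2=(1-\tau)Z_1+\sqrt{2\tau-\tau^2}\,Z$ with $Z$ an independent standard Gaussian. If $t-\sqrt\tau\le Z_1\le t$ and $Z>|t|+1$, then $Z_2>t$. So there is $c_\beta>0$ such that $\Pr[Z_1\le t<Z_2]\ge2c_\beta\sqrt\tau$ whenever $\mu\in[\beta,1-\beta]$. Taking $\varepsilon'=c_\beta\sqrt\tau$, every low-influence $\phi$ with such a mean satisfies

$$\mathbb E[\phi(\mathbf x)(1-\phi(\mathbf y))]\ge c_\beta\sqrt\tau.\tag{4}$$

Suppose the game has value at most $\zeta$, and let $F$ have energy at most $Q^*$. Put

$$\phi_{p,a,i}(\mathbf x)=\Pr_{u\mid p}\big[F_{u,a}(\mathbf x\circ\pi_{pu})=i\big].$$

Call $p$ *influential* if one of these functions has a coordinate of degree-$k$ influence above $\kappa$, and assign that coordinate to $p$.

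For each $u$, list the coordinates with degree-$k$ influence at least $\kappa/2$ on some indicator $[F_{u,a}=i]$. These influences sum to at most $k$ for each indicator, so the list has at most $2nhk/\kappa$ entries. Influences are convex in the function. Hence at least a $\kappa/2$ fraction of the neighbours of an influential $p$ list the matching coordinate. Assigning each $u$ a random entry of its list shows that

$$\Pr[p\text{ is influential}]\cdot\frac{\kappa^2}{4nhk}\le\zeta.$$

For small $\zeta$, at most a $\beta$ fraction of the $p$ are influential.

Distinct labels cost at least 1, so the second part of the energy gives

$$\mathbb E_p\sum_{a,i}\mathbb E\big[\phi_{p,a,i}(\mathbf x)(1-\phi_{p,a,i}(\mathbf y))\big]\le\tau^{3/4}Q^*.$$

By (4), the non-influential $p$ for which some mean lies in $[\beta,1-\beta]$ have measure at most $\tau^{1/4}Q^*/c_\beta$. This is at most $\beta$ for small $\tau$.

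For each remaining $p$ and each $a$, some label $f_p(a)$ has mean above $1-\beta$. Conditioned on such a $p$, the first part of the energy is at least $(1-2\beta)Q(f_p)\ge(1-2\beta)Q^*$. The total energy is therefore at least $(1-2\beta)^2Q^*$. The parameters are chosen in the order $\beta$, $\tau$, $(k,\kappa)$, $\zeta$. ∎

To prove Theorem 3, it now suffices to exhibit instances with $Q^*-\eta R>\alpha\Lambda$.

### 3.2 Proof of Theorem 3(i)

By increasing $\eta$ slightly, we may assume it is rational. Let $s=\lfloor\eta M/2\rfloor$ and $T=\eta^{-2}-1$. Since $\eta M\ge9$, we have $s\ge\max\{4,\eta M/4\}$.

Take a cycle with variables $a\in\mathbb Z_s$, unit weights and labels $\{0,\dots,sN-1\}$. Let $\theta_a(i)=0$ if $i\equiv a\pmod s$, and $\theta_a(i)=T$ otherwise. Then $R=sT$. Let $x_a$ be uniform on the $N$ labels of zero cost, and couple $i$ with $i+1\bmod sN$ along the cycle. This gives $\Lambda\le s+M/N$.

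We claim that $Q^*\ge2s/\eta-2s-\eta^{-2}$. A labelling with a truncated edge pays at least $M\ge2s/\eta$. A labelling with no variable of zero unary cost pays at least $sT\ge2s(1/\eta-1)$.

In any other labelling, split the cycle into arcs at the variables of zero unary cost. Along an arc of $m$ edges, the label changes by an amount congruent to $m$ modulo $s$. These changes sum to zero, so some arc has change at most $m-s$. By Cauchy–Schwarz, its edges and its $m-1$ interior variables cost at least

$$\frac{(s-m)^2}{m}+T(m-1)=\frac{s^2}m+\frac m{\eta^2}-2s-T\ge\frac{2s}\eta-2s-\frac1{\eta^2}.$$

This proves the claim. Consequently

$$Q^*-\eta R\ge s\Big(\frac1\eta-2-\frac4{\eta^3M}\Big),$$

which exceeds $\alpha\Lambda$ for large $N$. ∎

### 3.3 Proof of Theorem 3(ii)

Let $D=\lceil M^{3/4}\sqrt{\ln M}\rceil\ge K$. Take variables $1,\dots,N$ and labels $\{0,\dots,N+D\}$. Put $\theta_a(i)=0$ for $a\le i<a+D$, and $\theta_a(i)=M/D$ otherwise. Then $R=NM/D$. With $\omega(\delta)=1/(\delta(\delta+1))$, give each pair $a<b$ the weight

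$$w_{ab}=[b=a+1]+\frac{4K}D\,\omega(b-a).$$

Let $x_a$ be uniform on the labels of zero cost. Couple consecutive variables by a unit shift. Couple the other pairs so that they differ with probability $\min\{(b-a)/D,1\}$. Since $\sum_\delta\omega(\delta)\min\{\delta/D,1\}\le(1+\ln D)/D$,

$$\Lambda\le N\Big(3+\frac{4KM(1+\ln D)}{D^2}\Big)=O(N),$$

with an absolute implied constant.

Given a labelling $f$, call $u_a=\lfloor f(a)/K\rfloor$ the *band* of $a$. Two variables whose bands differ by at least 2 have $\bar d=M$. We use a rearrangement inequality of Taylor and of Garsia and Rodemich [6], in the form of [1, Theorem 2.2]. It states that, for non-increasing $\omega$, the sum

$$S=\sum_{a<b,\ |u_a-u_b|\ge2}\omega(b-a)$$

does not increase when the sequence $u$ is sorted.

Let the occupied bands have sizes $N_1,\dots,N_B$ in order, and put $N_0=0$. Suppose the $j$th member of the $k$th band has position $t$ after sorting. Its pairs with earlier positions contribute at least

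$$\sum_{\delta=N_{k-1}+j}^{t-1}\omega(\delta)=\frac1{N_{k-1}+j}-\frac1t.$$

Put $y_k=N_k+1$. As $y_{k-1}+y_k\ge3$, we have $y_{k-1}+y_k-1\ge\frac43\sqrt{y_{k-1}y_k}$. Summing and telescoping,

$$S\ge\sum_{k=1}^B\ln\frac{y_{k-1}+y_k-1}{y_{k-1}}-1-\ln N\ge\frac B4-1-\ln N.$$

Suppose the occupied bands form $C$ maximal runs of consecutive bands. At least $C-1$ pairs $(a,a+1)$ join different runs. A run of $b$ bands contains at most $bK+D$ variables of zero unary cost, so there are at most $BK+CD$ such variables in all. Therefore

$$Q(f)\ge\frac MD(N-BK-CD)+M(C-1)+\frac{4KM}DS\ge R-M(5+4\ln N).$$

For large $N$ this gives $(Q^*-\eta R)/\Lambda=\Omega((1-\eta)M/D)$, as required. ∎

## 4 The Truncated Linear Model

With linear costs, a ramp is as expensive as the drop it replaces. Here we use labels outside the LP support in a different way. Define the total *barrier height*

$$H=\sum_a\ \max_{i\le j\le k}\big(\theta_a(j)-\max\{\theta_a(i),\theta_a(k)\}\big).$$

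It is zero when every $\theta_a$ is *unimodal*, that is, non-increasing and then non-decreasing.

**Theorem 5.** *For the truncated linear model, a randomized algorithm with polynomial expected running time finds $f$ with $\mathbb E\,Q(f)\le(1+\sqrt3)Q^*+H$. In particular, it has multiplicative bound $1+\sqrt3$ for unimodal unary potentials.*

*Proof.* Solve the LP, and let $\ell=(\sqrt3-1)M$. Make three independent random choices, shared by all variables:

- a partition of the labels into cells by a uniformly shifted grid of spacing $\ell$ (random intervals are used in [4, 7]);
- a sequence of independent pairs $(I,t)$, with $I$ a uniform non-empty cell and $t$ uniform in $[0,1]$, as in [11];
- a uniform $u\in(0,1)$.

For a distribution $\mu$ on the labels, let $I_\mu$ be the cell of the first pair with $t<\mu(I)$. Let $Y_\mu$ be the $u$-quantile of the whole distribution $\mu$, and let $X_\mu$ be the label of $I_\mu$ nearest to $Y_\mu$. Output $f(a)=X_{x_a}$.

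*Unary terms.* Draw $Z$ from $\mu$ conditioned on the cell $I_\mu$. Both $Y_\mu$ and $Z$ have law $\mu$, and $X_\mu$ lies between them. So $\mathbb E\,U(f)$ is at most twice the unary cost of the LP, plus $H$.

*Pairwise terms.* Let $\mu'$ arise from $\mu$ by moving mass $\varepsilon$ from $i$ to $j$, where $|i-j|=1$ or $|i-j|\ge M$. We show that

$$\mathbb E\,\bar d(X_\mu-X_{\mu'})\le(1+\sqrt3)\,\varepsilon\,\bar d(i-j).\tag{5}$$

This suffices, since $\bar d$ is a metric and each coupling $x_{ab}$ decomposes into such transfers with the same total cost.

Fix the partition. If $i$ and $j$ share a cell, then $I_\mu=I_{\mu'}$. Otherwise let $i\in I$ and $j\in I'$. The first pair accepted by either distribution is accepted only by $\mu$ with probability $\varepsilon/(1+\varepsilon)$, and likewise for $\mu'$. The other distribution then chooses afresh. As in [3], this gives

$$\Pr[I_\mu\ne I_{\mu'}]=\frac{\varepsilon}{1+\varepsilon}\big(2-\mu(I\cup I')+\varepsilon\big)\le\varepsilon\big(2-\mu(I\cup I')\big).\tag{6}$$

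When the chosen cells differ, we pay at most $M$. When they agree, $|X_\mu-X_{\mu'}|$ counts the steps $\{z,z+1\}\subseteq I_\mu$ lying between $Y_\mu$ and $Y_{\mu'}$. A step lies between these quantiles with probability $\varepsilon$ if it lies between $i$ and $j$, and with probability zero otherwise. This event is independent of $I_\mu$.

A cell contains fewer than $\ell$ steps. So the expected cost is at most $\varepsilon(2M+\ell)=(1+\sqrt3)\varepsilon M$, which proves (5) for $|i-j|\ge M$.

Now let $\{i,j\}=\{z,z+1\}$. Two labels at distance $t$ share a cell with probability $\sigma(t)=\max\{0,1-t/\ell\}$. Let $t_k$ be the distance from label $k$ to $\{z,z+1\}$. Averaging over the partition and using (6), the expected cost is at most

$$\varepsilon\Big(\frac{2M}\ell+\sum_k\mu(k)\Big[\sigma(t_k+1)-M\big(\sigma(t_k)-\sigma(t_k+1)\big)\Big]\Big).$$

Each bracket is non-positive, because either $\sigma(t_k+1)=0$ or $\sigma(t_k)-\sigma(t_k+1)=1/\ell\ge1/M$. Since $2M/\ell=1+\sqrt3$, inequality (5) follows. ∎

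## 5 Discussion

In the truncated quadratic model, the factor $\sqrt M$ is needed only when the unary range is large compared with the optimum. Allowing an additive $M^{-1/4}R$ lowers it to $O(M^{1/4})$. One st-MINCUT based algorithm attains the whole trade-off without knowing $\eta$. Our results are theoretical, and we have not evaluated the algorithms experimentally.

Two questions remain. For $M^{-1/4}<\eta\le1/2$, our upper and lower bounds differ by up to $O(\sqrt{\log M})$. For the truncated linear model, we do not know whether $1+\sqrt3$ is optimal for unimodal unary potentials, or whether moves alone can attain it.
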